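# The number of query rounds needed to learn cover context-free grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Marin and Istrate learn a cover context-free grammar for the structural descriptions of depth at most $\ell$ in $O(n^2)$ rounds of queries, where $n$ is the number of states of a minimal cover tree automaton. We ask how far this number can be reduced if a round may contain polynomially many membership and equivalence queries. For $\ell$ between a sufficiently large constant and $n/2$, we show that every learner needs $\Omega(n\min\{\ell,\sqrt n\})$ rounds in the worst case, even on binary grammars. The bound is tight for $\ell\le\sqrt n$. The same grammars can be learned exactly in $O(n)$ rounds when the depth of queries is unrestricted. For words, we learn a minimal cover automaton in $O(n\log\ell)$ rounds. This is optimal for large $\ell$, $n\ge\ell^{\log_2\ell}$ and alphabets of polynomial size.

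## 1 Introduction

Angluin's algorithm [2] and its extension by Sakakibara to structural descriptions of context-free grammars [13] make progress in a simple way. Each repair of the observation table reveals a new state. An automaton with $n$ states is therefore learned with $O(n)$ successive batches of queries, which we call *rounds*.

Often only small inputs matter, and a *cover* automaton [4], which has to be correct on these inputs alone, is enough. Ipate [8] gave a learner for words of length at most $\ell$. Marin and Istrate [12] gave a learner, $LA^\ell$, for structural descriptions of depth at most $\ell$. Here a repair may merely shorten a tree or a context that is already known. Their analysis allows $n(n+1)/2$ failed closedness checks, $n(n-1)/2$ failed consistency checks and $n$ failed equivalence queries, which gives $O(n^2)$ rounds.

In this paper we show that a superlinear number of rounds is unavoidable, and that trees are much harder than words. The learner may be randomised and may propose arbitrary hypotheses. It may ask polynomially many queries of both kinds in every round.

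| Inputs of interest | Upper bound | Lower bound | Range of the lower bound |
|---|---|---|---|
| words of length $\le\ell$ | $O(n\log\ell)$ | $\Omega(n\log\ell)$ | $\ell\ge\ell_0$, $n\ge\ell^{\log_2\ell}$, at most $n^2$ letters |
| trees of depth $\le\ell$ and fixed rank | $O(n\ell)$ | $\Omega(n\min\{\ell,\sqrt n\})$ | $\ell_0\le\ell\le n/2$, rank 2, at most $n$ terminals |

The constant $\ell_0$ and the constants in the lower bounds depend only on the degree of the polynomial that limits a round. Our main result is the lower bound for trees. It shows that the quadratic bound of [12] cannot be brought below order $n^{3/2}$ by any algorithm, and it determines the right order whenever $\ell_0\le\ell\le\sqrt n$.

The closest earlier work is by Balcázar, Díaz, Gavaldà and Watanabe [3], who showed that exact learning of DFAs takes parallel time $\Theta(n/\log n)$. Kruger, Garhewal and Vaandrager [10] give lower bounds on the total number of queries. Like these authors and Angluin [1], we hide parts of the target behind passwords. Passwords that use up their own states give at most a linear bound on rounds. We use the depth bound to make the same states carry many passwords, which have to be found one after another.

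The arithmetic progressions in our grammars are related to the systems of unique shortest paths in [5]. Our word learner takes its similarity relation from [8], and keeps pairwise distinguishable words and candidate sets in the style of [11]. Its analysis uses logarithmic potentials as in [14], and its lower bound resembles Fischer's example for path compression [7].

Section 2 fixes the model. Sections 3 and 4 give the upper and lower bounds for grammars. Section 5 describes the learner for words, and Section 6 analyses it and proves the matching lower bound. The longer proofs are in the Appendix.

## 2 Preliminaries

### Trees, grammars and cover automata

Let $\Sigma$ be a set of $p$ terminals. Grammars are $\epsilon$-free, and their right-hand sides have length at most a fixed $d$. The *structural description*, or *skeleton*, of a derivation tree is obtained by relabelling its internal nodes with one symbol $\sigma$. A terminal has depth 0. The *size* of a tree is its number of internal nodes. A *context* is a tree with one hole, and its *hole depth* is the depth at which the hole occurs.

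Given an unknown grammar and $\ell\ge1$, the *target* $U$ is the set of its skeletons of depth at most $\ell$. A *cover grammar* is a grammar whose skeletons of depth at most $\ell$ form the set $U$. A *deterministic cover tree automaton* (DCTA) is a complete deterministic bottom-up tree automaton (DFTA) that agrees with $U$ on all trees of depth at most $\ell$. As in [12], terminals are not counted as states.

A grammar is *invertible* if its productions have distinct right-hand sides. Each of its skeletons then has a unique derivation tree. Its skeletons are accepted by a DFTA whose states are the nonterminals and a sink.

For words, the target is a set $U\subseteq\Sigma^{\le\ell}$, and size means length. A *cover automaton* is a complete DFA that agrees with $U$ on $\Sigma^{\le\ell}$.

### Learning in rounds

A *membership query* asks whether a tree of depth at most $\ell$ belongs to $U$. An *equivalence query* proposes a hypothesis. The teacher answers *yes* if it agrees with $U$ up to depth $\ell$, and otherwise returns a counterexample of depth at most $\ell$. Queries for words are analogous. The learner *finishes* when an equivalence query is answered *yes*.

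**Definition 1 (round, exponent).** A *round* is a set of queries, of either kind, all chosen before any of them is answered. A learner has *exponent* $e$ if each of its rounds contains at most $(n+p+\ell+m)^e$ queries. Here $n$ is the least number of states of a cover automaton for the target, and $m$ is the largest size of a counterexample received so far. A learner is *polynomial* if it has some exponent $e\in\mathbb N$, independent of $\ell$.

Our lower bounds place no restriction on running time, on the size of queries, or on the form of hypotheses.

## 3 Learning cover context-free grammars

We use the following result of Sakakibara [13]. If the skeletons of a grammar are accepted by a DFTA with $N$ states, then his algorithm $LA$ learns them exactly after $O(N)$ failed checks and equivalence queries. For fixed $d$, its table always has size polynomial in $N$, $p$ and $m$. The new entries of the table can be requested together, so $LA$ uses $O(N)$ rounds.

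**Theorem 1.** *For fixed $d$, a deterministic polynomial learner finds a cover grammar in $O(n\ell)$ rounds.*

*Proof.* The finite set $U$ is accepted by a DFTA with $n\ell+1$ states, which records the state of a minimal DCTA together with the depth. Run $LA$ on $U$. Answer *no* to its membership queries of depth greater than $\ell$, and pass all other queries to the teacher. Every counterexample is a valid counterexample for $U$. Stop when the teacher answers *yes*. ∎

The algorithm of [12] obeys a similar bound.

**Lemma 1.** *$LA^\ell$ makes at most $n\ell$ failed closedness checks and at most $n\ell$ failed consistency checks.*

Together with the bound of $n$ failed equivalence queries from [12, Sect. 5], this shows that $LA^\ell$ also uses $O(n\ell)$ rounds.

## 4 A lower bound for cover context-free grammars

### 4.1 Gated families

Fix an integer $c\ge1$ and a set $B$ of $\beta$ symbols. Consider a finite ordered list of *tracks*, where track $P$ has *gates* $(P,1),\dots,(P,r_P)$ with $r_P\ge c$. Gates are ordered first by track and then by index. A *key* is a function $\kappa$ from gates to $B$, regarded as a set of pairs.

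**Definition 2 (gated family).** Let $W$ be a set of trees of depth at most $\ell$, or of words of length at most $\ell$. Suppose that each $t\in W$ has a *guess* $\gamma(t)$, which is a set of pairs (gate, symbol). The targets
$$U_\kappa:=\{t\in W\mid\gamma(t)\subseteq\kappa\}$$
form a *gated family* if the following hold.

- **(G1)** For each $t\in W$ there are $P$ and $i\ge c$ such that the gates in $\gamma(t)$ are $(P,1),\dots,(P,i)$ and possibly some gates of tracks earlier than $P$.
- **(G2)** For each $P$, each $c\le i\le r_P$ and all $b_1,\dots,b_i\in B$, there is a designated element of $W$ whose guess is $\{((P,1),b_1),\dots,((P,i),b_i)\}$. It is called a *probe ending at* $(P,i)$.

By (G1), a gate can be tested only together with the preceding gates of its track. By (G2), the teacher can always return a counterexample that reveals little.

**Lemma 2.** *Consider a gated family with $L$ gates, and let $\rho=\lfloor L/2c\rfloor$. Suppose that a learner asks at most $M$ queries per round as long as all the counterexamples it has received are probes. Then, for some key and some teacher, it finishes within $\rho$ rounds with probability at most $\rho M/\beta^c$.*

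It remains to build gated families that have many more gates than states.

### 4.2 The grammars

Let $1\le r\le w$ and $2r+c\le\ell$. The tracks are the pairs $P=(j,x)$ with $0\le j<r$ and $0\le x<w$, in lexicographic order. Each has $c+r$ gates. Put
$$h(j,i):=\ell-r+1+j-i\qquad(0\le j<r,\ 1\le i\le c+r).$$
These numbers lie between $\ell-2r-c+1\ge1$ and $\ell-1$.

The terminals are the symbols of $B$, a symbol $\#$, and $a_v$ for $0\le v<3rw$. The nonterminals are:

- $Z_0,\dots,Z_{r-1}$, where $Z_0$ is the start symbol;
- $X_v$ for $0\le v<3rw$;
- $F_1,\dots,F_{\ell-2}$, with the convention $F_0:=\#$;
- $R_{h,b}$ for every value $h=h(j,i)$ and every $b\in B$;
- $Y_{P,i}$ for every track $P$ and $1\le i<c$.

For $P=(j,x)$ we also use the abbreviations
$$Y_{P,0}:=Z_{r-1-j},\qquad Y_{P,c+s}:=X_{x+s(w+j)}\quad(0\le s\le r).$$
Thus a track passes through $c-1$ nonterminals of its own. It then follows an arithmetic progression through the $X_v$, which all tracks share.

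The grammar $G$ has the productions
$$Z_i\to Z_{i+1},\qquad X_v\to a_v,\qquad F_h\to F_{h-1},\qquad R_{h,b}\to F_{h-1}\,b,$$
and, for each gate $(P,i)$ with $P=(j,x)$ and each $b\in B$, the production
$$Y_{P,i-1}\to Y_{P,i}\;R_{h(j,i),b}.\tag{1}$$
The grammar $G_\kappa$ keeps production (1) only for $b=\kappa(P,i)$.

The nonterminal $R_{h,b}$ generates a single tree, of depth $h$, which we call a *ruler*. Because of its ruler, a gate can be used only sufficiently near the root. The rulers are chosen so that no gate can be brought near enough by using earlier tracks.

**Lemma 3.** *$G$ is invertible. The skeletons of $G_\kappa$ are accepted by a DFTA with at most $4crw+\ell+(2r+c)\beta$ states.*

Let $W$ be the set of skeletons of $G$ of depth at most $\ell$. For $t\in W$, let $\gamma(t)$ consist of the pairs $((P,i),b)$ for which the derivation of $t$ uses (1). Then the target of $G_\kappa$ is $U_\kappa$.

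**Lemma 4.** *These targets form a gated family whose probes have size at most $\ell^2$.*

### 4.3 The number of rounds

**Theorem 2.** *For every $e$ there are $\ell_0$ and $\theta>0$ such that the following holds whenever $\ell_0\le\ell\le n/2$. For every learner with exponent $e$, there are a grammar and a teacher against which it needs more than*
$$\theta\,n\min\{\ell,\sqrt n\}$$
*rounds with probability at least $9/10$. The grammar has at most $n$ terminals and right-hand sides of length at most 2, and its skeletons are accepted by a DFTA with at most $n$ states.*

*Proof.* Put $c=4e+6$, $\lambda=\min\{\ell,\sqrt n\}$ and
$$r=\lfloor\lambda/4c\rfloor,\qquad w=\lfloor n/16cr\rfloor,\qquad\beta=\lfloor\sqrt n/4\rfloor.$$
For large $\ell_0$ we have $\lambda\ge4c$. Hence $r\ge1$ and $2r+c\le\lambda\le\ell$. Also $16cr^2\le n$, so $r\le w$.

Lemma 3 gives at most $n/4+n/2+n/4=n$ states, and there are $\beta+1+3rw\le n$ terminals. The number of gates $L=rw(c+r)$ satisfies
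$$n^2\ \ge\ L\ \ge\ r\cdot rw\ \ge\ \frac{\lambda}{8c}\cdot\frac{n}{32c}.$$

Probes have size at most $n^2$, so Lemma 2 applies with $M=(2n)^{2e}$. Since $\beta\ge\sqrt n/8$, we get $\rho M/\beta^c\le4^e8^c/n$, which is at most $1/10$ for large $\ell_0$. Take $\theta=1/(512c^3)$. ∎

**Corollary 1.** *Fix a sufficiently large exponent $e$, and let $\ell_0\le\ell\le\sqrt n$. For grammars with $d=2$, at most $n$ terminals and a DCTA with at most $n$ states, the optimal worst-case number of rounds is $\Theta(n\ell)$.*

*Proof.* Combine Theorems 1 and 2. ∎

The DFTA in Theorem 2 accepts *all* skeletons of the grammar. If queries of any depth are allowed, $LA$ therefore learns the whole grammar in $O(n)$ rounds. Confining the queries and the goal to depth $\ell$ increases the number of rounds by a factor of order at least $\min\{\ell,\sqrt n\}$.

A large terminal alphabet is needed only for very small $\ell$.

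**Corollary 2.** *With other constants $\ell_0$ and $\theta$, Theorem 2 holds for grammars with two terminals whenever $\ell_0+2\log_2\log_2n\le\ell\le n/8$.*

## 5 Learning cover automata for words

In a tree, a deep sibling can hide a transition even when its source state is easy to reach. Words have no siblings, and we now show that this reduces the factor $\ell$ to $\log\ell$. Throughout, $T$ is the characteristic function of $U\subseteq\Sigma^{\le\ell}$, and $n$ is the number of states of a minimal cover automaton.

### 5.1 The observation table

The learner keeps a set $S\subseteq\Sigma^{\le\ell}$ and a suffix-closed set $E$, both containing $\epsilon$. The *table* records $T$ on all words $uv$ and $uav$ of length at most $\ell$, where $u\in S$, $a\in\Sigma$ and $v\in E$.

A word $v$ *separates* $x$ and $y$ if $|v|\le\ell-\max\{|x|,|y|\}$ and $T(xv)\ne T(yv)$. We write $x\sim y$, and call $x$ and $y$ *similar*, if no $v\in E$ separates them. The words of $S$ will always be pairwise dissimilar. They therefore reach different states of any cover automaton, and $|S|\le n$.

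For distinct $x,y\in S$, let $\mathrm{sep}(x,y)$ be the least length of a word of $E$ that separates them. Their *slack* is
$$\ell-\max\{|x|,|y|\}-\mathrm{sep}(x,y)\ \ge\ 0.$$
The *candidates* of $ua$ are the words $y\in S$ with $y\sim ua$.

**Lemma 5.**

*(a) If $x\sim z$, $z\sim y$ and $|z|\le\max\{|x|,|y|\}$, then $x\sim y$.*

*(b) For distinct $x,y,z\in S$, we have $\mathrm{sep}(x,y)\ge\min\{\mathrm{sep}(x,z),\mathrm{sep}(z,y)\}$.*

*(c) If $y\ne y'$ are candidates of $ua$, then $\mathrm{sep}(y,y')\ge\ell-|u|$. In particular, $|y|,|y'|\le|u|$.*

*Proof.* In a counterexample to (a), (b) or (c), take a shortest $v\in E$ separating the pair in question. Then $v$ is short enough to be appended to the third word, which is $z$ in (a) and (b) and $ua$ in (c). The hypotheses force the value of $T$ on this extension to equal both of two different values. ∎

Part (a) is the word version of [12, Lemma 1].

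### 5.2 Shortening and refinement

Call $(u,a,y)$ an *edge* if $y$ is the only candidate of $ua$. For $y\in S$, let $\alpha(y)$ be a shortest word $ux$ such that $u\in S$ and $x$ labels a possibly empty path of edges from $u$ to $y$. We choose these words along a shortest-path forest. Thus either $\alpha(y)=y$, or $\alpha(y)=\alpha(u)a$ for an edge $(u,a,y)$ and $|\alpha(y)|<|y|$.

We say that $y$ *passes* if $\alpha(y)\sim y$ and $\alpha(y)a\sim ya$ for all $a\in\Sigma$. One round suffices to test all $y\in S$.

**Lemma 6.** *If some $y$ does not pass, the test yields a word that can be added to $S$, after adding at most one word to $E$. If all pass, replacing each $y$ by $\alpha(y)$ preserves $\mathrm{sep}$ and adds no element to any candidate set.*

Here and below, we identify a word of $S$ with its replacement.

Now suppose that every $ua$ has a candidate and that none of its candidates is longer than $ua$. A *hypothesis for $E$* is a DFA $H$ with state set $S$, initial state $\epsilon$ and final states $\{u\mid T(u)=1\}$, in which each $\delta(u,a)$ is a candidate of $ua$.

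After $E$ has been enlarged, a *violation* of $H$ is a triple $(u,a,v)$ with $v\in E$, $|uav|\le\ell$ and $T(uav)\ne T(\delta(u,a)v)$. The *margin* of $H$ on $E$ is the largest value of $\ell-|uv|$ over all violations. It is 0 if there is no violation, and lies between 1 and $\ell$ otherwise.

### 5.3 The algorithm

```
S := {ε};  E := {ε}
loop
  fill in the table
  if some ua has no candidate then
      add ua to S
  else if some ua has a candidate longer than ua then
      compute α and test all words of S
      if all pass then replace each y by α(y)       /* shortening step */
      else enlarge S as in Lemma 6
  else                                              /* refinement step */
      choose a hypothesis H for E
      for every two states that H distinguishes by a word of length ≤ ℓ
          add a shortest such word, and its suffixes, to E
      fill in the table
      if H has margin 0 on E then
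          ask the equivalence query for H
          if the answer is yes then halt and output H
          else add all suffixes of the counterexample to E
```

Each iteration takes at most three rounds.

## 6 Algorithm analysis

At most $n-1$ iterations enlarge $S$. They cut the rest of the run into at most $n$ *stages*. A refinement step can only remove candidates, so it is never followed directly by a shortening step. Each stage therefore consists of shortening steps followed by refinement steps.

### 6.1 Shortening steps

For $y\in S$ put
$$\pi(y):=\ell+1-|y|-\max_{y'\in S\setminus\{y\}}\mathrm{sep}(y,y'),$$
where an empty maximum is 0. Then $1\le\pi(y)\le\ell+1$. The potential $\Psi:=\sum_{y\in S}\log_2\pi(y)$ gives the following bound.

**Lemma 7.** *There are $O(n\log(\ell+1))$ shortening steps in the whole run.*

### 6.2 Refinement steps

For $1\le D\le\ell+1$, let $\nu(D)$ be the largest size of a subset of $S$ in which every pair has slack at least $D-1$. Put
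$$\Phi:=\sum_{D=1}^{\ell+1}\frac{\nu(D)}{D}\ \le\ n\,(1+\ln(\ell+1)).$$
Slacks never decrease during the run, so neither does $\Phi$.

**Lemma 8.** *Fix $S$. Let $H$ be a hypothesis for a subset of $E$. Suppose that $E$ contains the shortest distinguishing words chosen for $H$, and let $\mu$ be the margin of $H$ on $E$. Let $H'$ be a hypothesis for $E$, with margin $\mu'>0$ on a suffix-closed set $E'\supseteq E$. Suppose that every $ua$ still has a candidate with respect to $E'$. Then $\mu'<\mu$, and passing from $E$ to $E'$ increases $\Phi$ by at least $\mu'/\mu$.*

### 6.3 Round and time complexity

**Theorem 3.** *The algorithm finds a minimal cover automaton in $O(n\log(\ell+1))$ rounds, with at most $n-1$ failed equivalence queries. It is deterministic and runs in time polynomial in $n$, $p$ and $\ell$.*

### 6.4 A matching lower bound

Consider a finite set of nodes, each with an integer *date*. A *route* is a nonempty sequence of nodes with strictly increasing dates. Its consecutive nodes are joined by *arcs*, which are labelled by the route.

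**Lemma 9.** *For every $k\ge0$ there are $V_k=2^{k(k+1)/2}$ nodes, on which the dates $1,\dots,2^k$ occur equally often, and an ordered list of $V_k$ routes with $kV_k/2$ arcs in total, such that:*

$(*)$ *If a walk starts at the first node of a route $P$ and ends at a date no later than the last date of $P$, then it consists of an initial part of $P$, possibly without arcs, followed by arcs of earlier routes.*

These routes take the place of the arithmetic progressions of Section 4.2.

**Theorem 4.** *For every $e$ there are $\ell_0$ and $\theta>0$ such that the following holds whenever $\ell\ge\ell_0$ and $n\ge\ell^{\log_2\ell}$. For every learner with exponent $e$, there are a target $U\subseteq\Sigma^{\le\ell}$ and a teacher against which it needs more than $\theta n\log_2\ell$ rounds with probability at least $9/10$. The alphabet has at most $n^2$ letters, and $U$ has a cover automaton with at most $n$ states.*

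## 7 Conclusions

Exact learning takes $O(1)$ rounds per state. When $\ell$ is large and $n$ is sufficiently large compared with $\ell$, polynomial learners over alphabets of polynomial size need $\Theta(\log\ell)$ rounds per state for cover automata on words, and $\Theta(\ell)$ rounds per state for cover grammars. In particular, for $\ell_0\le\ell\le\sqrt n$, the number of rounds of $LA^\ell$ can be improved by at most a constant factor.

We have not determined the answer for grammars when $\sqrt n<\ell\le n/2$. There it lies between $\Omega(n^{3/2})$ and $O(n\ell)$. For words, we do not know whether the lower bound of Theorem 4 holds for all $n\ge\ell$.

## References

1. D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control* 51, 1981.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75, 1987.
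3. J. L. Balcázar, J. Díaz, R. Gavaldà and O. Watanabe. An optimal parallel algorithm for learning DFA. *COLT*, 1994.
4. C. Câmpeanu, N. Sântean and S. Yu. Minimal cover-automata for finite languages. *Theoretical Computer Science* 267, 2001.
5. D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics* 20, 2006.
6. H. Edelsbrunner and J. Harer. *Computational Topology: An Introduction*. AMS, 2010.
7. M. J. Fischer. Efficiency of equivalence algorithms. In *Complexity of Computer Computations*, 1972.
8. F. Ipate. Learning finite cover automata from queries. *Journal of Computer and System Sciences* 78, 2012.
9. A. Jeż and A. Maletti. Computing all $\ell$-cover automata fast. *CIAA*, 2011.
10. L. Kruger, B. Garhewal and F. Vaandrager. Lower bounds for active automata learning. *ICGI*, PMLR 217, 2023.
11. J. Laumen, L. Snel and F. Vaandrager. An $L^\#$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294, 2026.
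12. M. Marin and G. Istrate. Learning cover context-free grammars from structural data. arXiv:1404.2409, 2014.
13. Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science* 76, 1990.
14. D. D. Sleator and R. E. Tarjan. Self-adjusting binary search trees. *Journal of the ACM* 32, 1985.

# Appendix

## A Proof of Lemma 1

Fix a minimal DCTA. In $LA^\ell$, the rows $S$ and the contexts $E$ have depth at most $\ell$. Two trees are similar if they give the same answer in every context of $E$ whose hole depth is at most $\ell$ minus the larger of their depths. Hence trees that reach the same state are similar.

A failed closedness check adds a tree $s$ of depth at most $\ell$ that is dissimilar to all trees of $S$ of no greater depth. The pair formed by the state and the depth of $s$ is therefore new. There are $n\ell$ such pairs.

A failed consistency check adds a context of some hole depth $h\in\{1,\dots,\ell-1\}$. It distinguishes two trees of depth at most $\ell-h$ that no previous context of hole depth at most $h$ distinguishes. So it strictly refines the partition of the states induced by the contexts of $E$ of hole depth at most $h$. This happens at most $n-1$ times for each $h$. ∎

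## B Proof of Lemma 2

List the probes so that their last gates are in nondecreasing order. The teacher answers an equivalence query with the first probe that the hypothesis misclassifies, whenever there is one. Fix the learner's random choices, and choose $\kappa$ uniformly at random.

Call the first $2cj$ gates *open* in round $j$, for $j\le\rho$. Define an *imitation* of the run as follows.

- A membership query for $t$ is answered *yes* if and only if $t\in U_\kappa$ and all gates in $\gamma(t)$ are open.
- An equivalence query is answered with the first misclassified probe whose gates are all open.
- The imitation stops if there is no such probe, or if the learner tries to ask more than $M$ queries in a round.

The queries of round $j$ of the imitation depend only on the values of $\kappa$ on the first $2c(j-1)$ gates. Condition on these values. We show that each query of round $j$ fails to get the true teacher's answer with probability at most $\beta^{-c}$.

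*Membership queries.* The two answers differ only if $t\in U_\kappa$ and the last gate $(P,i)$ in $\gamma(t)$ is not open. By (G1), $\gamma(t)$ then contains guesses for $(P,i-c+1),\dots,(P,i)$. All these gates come after position $2c(j-1)$, so the guesses are correct with probability at most $\beta^{-c}$.

*Equivalence queries.* Every track has at least $c$ gates. Hence the $2c$ newly opened gates include $c$ consecutive gates of one track, say $(P,i-c+1),\dots,(P,i)$. Exactly one probe ending at $(P,i)$ belongs to $U_\kappa$. To classify all these probes correctly, the hypothesis must accept exactly one of them, and the last $c$ symbols of that probe must agree with $\kappa$. This has probability at most $\beta^{-c}$. Otherwise some probe with open gates is misclassified, and the imitation returns the teacher's answer.

By the union bound, with probability at least $1-\rho M/\beta^c$ no query of the first $\rho$ rounds fails. In that event, induction on the rounds shows that the imitation is the true run. All counterexamples are then probes, so the limit $M$ is respected, and the learner has not finished. Averaging over the learner's random choices gives a suitable key. ∎

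## C Proof of Lemma 3

All indices are in range, because $x+s(w+j)<w+2rw\le3rw$.

Only productions of the form (1) could share a right-hand side. If the first symbol of the right-hand side is $Y_{P,i}$ with $1\le i<c$, it identifies the gate. Otherwise the right-hand side is $X_vR_{h,b}$ with $v=x+s(w+j)$ and $i=c+s$. Since $x<w+j$, we have $s=\lfloor v/(w+j)\rfloor$, and so
$$h=\ell-r+1-c+j-\lfloor v/(w+j)\rfloor.$$
For fixed $v$, this is strictly increasing in $j$. Thus $v$ and $h$ determine $j$, and then $s$ and $x$. So $G$ is invertible, and so is $G_\kappa$.

There are $r+3rw+(c-1)rw\le4crw$ nonterminals of types $Z$, $X$ and $Y$. The $F_h$ and the sink number fewer than $\ell$. There are at most $(2r+c)\beta$ nonterminals $R_{h,b}$. ∎

## D Proof of Lemma 4

**(G2).** Let $P=(j,x)$. Derive $Z_{r-1-j}$ from $Z_0$, use the gates $(P,1),\dots,(P,i)$ with the prescribed symbols, and finish with a production $X_v\to a_v$.

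The ruler of gate $(P,i')$ has its root at depth $r-1-j+i'$, so it reaches depth exactly $\ell$. The leaf $a_v$ has depth at most $2r+c\le\ell$. The leftmost branch has at most $\ell$ internal nodes, and each carries at most one ruler, of size less than $\ell$. Hence the size is at most $\ell^2$.

**(G1).** Let $t\in W$. Its leftmost branch passes through $Z_0,\dots,Z_{r-1-j}$ and then through the first $c$ gates of a single track $P=(j,x)$. It continues through $X_{v_0},X_{v_1},\dots$, where $v_0=x$ and $X_{v_s}$ has depth $r-1-j+c+s$.

We prove by induction on $s$ that one of the following holds.

1. The steps from $X_{v_0}$ to $X_{v_s}$ use the gates $(P,c+1),\dots,(P,c+s)$, and $v_s=x+s(w+j)$.
2. They use a proper initial part of this sequence followed by gates of earlier tracks, and $v_s<x+s(w+j)$.

For $s=0$, alternative 1 holds. Suppose that the next step uses the gate $((j',x'),c+s'+1)$. Then
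$$v_s=x'+s'(w+j'),\qquad v_{s+1}=v_s+w+j'.$$
The ruler of this step reaches depth
$$(r-j+c+s)+h(j',c+s'+1)=\ell+(j'-j)+(s-s').$$
Since $t$ has depth at most $\ell$, we obtain
$$s'\ge s+j'-j.\tag{2}$$

If $j'<j$, the gate belongs to an earlier track and $v_{s+1}<x+(s+1)(w+j)$. So alternative 2 holds for $s+1$.

If $j'\ge j$, then
$$s'(w+j)\le v_s\le x+s(w+j)<(s+1)(w+j),$$
so $s'\le s$. By (2), $j'=j$ and $s'=s$. Hence $v_s=x'+s(w+j)$. Under alternative 1 we get $x'=x$, so the gate is $(P,c+s+1)$ and alternative 1 persists. Under alternative 2 we get $x'<x$, so the track is earlier than $P$ and alternative 2 persists. ∎

## E Proof of Corollary 2

Let $n'=\lfloor n/4\rfloor$ and $g=\lceil\log_2\log_2n'\rceil$. Apply the construction in the proof of Theorem 2 to $n'$ and $\ell'=\ell-g$, with $c=6e+6$. For large $\ell_0$ we have $\ell/2\le\ell'\le n'/2$.

Replace the terminals by distinct complete binary trees of depth $g$ with leaves in $\{0,1\}$. There are $2^{2^g}\ge n'$ such trees. Introduce one nonterminal for each of their subtrees of positive depth. This keeps the grammar invertible and adds at most $n'+2\cdot2^{2^{g-1}}\le3n'$ nonterminals, so there are at most $n$ states.

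The depth of every skeleton increases by exactly $g$. We therefore obtain a gated family for the bound $\ell$, with the same gates. Its probes have size at most $n^3$ for large $n$. Lemma 2 applies with $M=(2n)^{3e}$, and $\rho M/\beta^c=O(1/n)$. ∎

## F Proof of Lemma 6

Suppose that some word does not pass. Among such words choose $y$ with $\alpha(y)$ shortest.

*Case 1: $\alpha(y)\sim y$.* Some $v\in E$ separates $\alpha(y)a$ and $ya$ for some $a$. By Lemma 5(a), $\alpha(y)$ is dissimilar to every word of $S\setminus\{y\}$. Adding $av$ to $E$ keeps $E$ suffix-closed and makes $\alpha(y)$ dissimilar to $y$ as well.

*Case 2: $\alpha(y)\not\sim y$.* Then $\alpha(y)=\alpha(u)a$ for an edge $(u,a,y)$, and $u$ passes. So $\alpha(y)\sim ua$ and $|\alpha(y)|\le|ua|$. By Lemma 5(a), any word of $S$ similar to $\alpha(y)$ is a candidate of $ua$, and hence equals $y$. Thus no word of $S$ is similar to $\alpha(y)$.

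In both cases $\alpha(y)$ can be added to $S$.

Suppose now that all words pass. Then $T(\alpha(y)v)=T(yv)$ for all $v\in E$ with $|yv|\le\ell$, so $\mathrm{sep}$ is preserved. If $\alpha(u)a\sim\alpha(y)$, then
$$ua\sim\alpha(u)a\sim\alpha(y)\sim y.$$
Two applications of Lemma 5(a) give $ua\sim y$. ∎

## G Proof of Lemma 7

Shortening words and enlarging $E$ do not decrease any $\pi(y)$. Adding a word $x$ to $S$ decreases $\pi(y)$ for at most one $y$. Indeed, if it did so for $y_1\ne y_2$, then both $\mathrm{sep}(x,y_1)$ and $\mathrm{sep}(x,y_2)$ would exceed $\mathrm{sep}(y_1,y_2)$, contrary to Lemma 5(b). Since $0\le\Psi\le n\log_2(\ell+1)$, the increases of $\Psi$ over the run total at most $2n\log_2(\ell+1)$.

Number the shortening steps of one stage $1,\dots,k$. Write $|y|_t$ for the length of $y$ after step $t$, and put
$$g_t:=\max_{y\in S}\,(|y|_{t-1}-|y|_t).$$
By Lemma 5(c), a candidate longer than $ua$ gives an edge, so $1\le g_t\le\ell$.

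Let $1\le t<k$. Among the words that step $t+1$ shortens by $g_{t+1}$, choose $y$ with $|y|_{t+1}$ least. In this step, $\alpha(y)=\alpha(u)a$ for an edge $(u,a,y)$. By the choice of $y$, the word $u$ is shortened by less than $g_{t+1}$. Therefore
$$|y|_t\ge|u|_t+2.$$

It follows that $(u,a,y)$ was not an edge in step $t$, since otherwise $|y|_t\le|u|_t+1$. By Lemma 6, $y$ was nevertheless a candidate of $ua$ in that step. So there was a second candidate $y'$, and Lemma 5(c) gives $\mathrm{sep}(y,y')\ge\ell-|u|_{t-1}$. Just before step $t+1$ we thus have
$$\pi(y)\le1+|u|_{t-1}-|y|_t<|u|_{t-1}-|u|_t\le g_t.$$

Step $t+1$ adds $g_{t+1}$ to $\pi(y)$. It therefore increases $\Psi$ by at least
$$\log_2(1+g_{t+1}/g_t)\ \ge\ 1+\tfrac12\log_2(g_{t+1}/g_t).$$
Summing over $t$, the stage increases $\Psi$ by at least $k-1-\frac12\log_2\ell$. There are at most $n$ stages, so the number of shortening steps is at most $n(1+\frac12\log_2\ell)+2n\log_2(\ell+1)$. ∎

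## H Proof of Lemma 8

Write $\mathrm{sep}$ and $\mathrm{sep}'$ for the separation lengths with respect to $E$ and $E'$. Write $\delta$ and $\delta'$ for the transition functions of $H$ and $H'$.

**Claim 1.** *If $u\in S$, $v\in E\cup\Sigma E$ and $|uv|\le\ell-\mu$, then $H$ accepts $v$ from $u$ if and only if $T(uv)=1$.*

We use induction on $|v|$. The case $v=\epsilon$ holds by definition. If $v=av'$, then $v'\in E$ and $\ell-|uv'|>\mu$, so $(u,a,v')$ is not a violation. Thus $T(uv)=T(\delta(u,a)v')$. The induction hypothesis applies because $|\delta(u,a)|\le|ua|$.

This argument holds for any hypothesis and its margin. In particular, it holds for $H'$, $E'$ and $\mu'$.

**Claim 2.** *If a word $v$ distinguishes the states $x,y$ in $H'$ and $|v|\le\ell-\mu-\max\{|x|,|y|\}$, then $\mathrm{sep}(x,y)\le|v|$.*

Again we use induction, and the case $v=\epsilon$ is immediate. Let $v=av'$. By the induction hypothesis, some $v''\in E$ with $|v''|\le|v'|$ separates $\delta'(x,a)$ and $\delta'(y,a)$. These are candidates of $xa$ and $ya$ with respect to $E$, so $T(xav'')\ne T(yav'')$.

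By Claim 1, $av''$ distinguishes $x$ and $y$ in $H$. Hence $E$ contains a word of length at most $|v|$ that distinguishes them in $H$. By Claim 1 again, that word separates them.

**Claim 3.** *If $\mathrm{sep}'(x,y)<\mathrm{sep}(x,y)$, then the slack of $x,y$ with respect to $E'$ is less than $\max\{\mu,\mu'\}$.*

Suppose not, and take a shortest separating word in $E'$. By Claim 1 for $H'$, it distinguishes $x$ and $y$ in $H'$. Claim 2 then gives $\mathrm{sep}(x,y)\le\mathrm{sep}'(x,y)$, a contradiction.

**The margin decreases.** Take a violation $(u,a,v)$ of $H'$ with $\ell-|uv|=\mu'$. Let $y=\delta'(u,a)$, and let $y'$ be a candidate of $ua$ with respect to $E'$. Both are candidates with respect to $E$, so neither is longer than $ua$. We have $T(yv)\ne T(uav)=T(y'v)$. With Lemma 5(c), this gives
$$\mathrm{sep}(y,y')-\mathrm{sep}'(y,y')\ \ge\ \ell-|u|-|v|\ =\ \mu'.\tag{3}$$
The new slack of this pair is therefore at least $\mu'$, and Claim 3 forces $\mu'<\mu$.

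Claim 3 now shows that $\nu(D)$ changes only for $D\le\mu$. It remains to prove that $\sum_D\nu(D)$ increases by at least $\mu'$.

**A counting identity.** For $0\le z\le\ell$, consider the words $x\in S$ with $|x|\le\ell-z$. By Lemma 5(b), the condition "$x=y$ or $\mathrm{sep}(x,y)>z$" defines an equivalence relation on them. Let $\eta(z)$ be its number of classes. We show that
$$\sum_{D=1}^{\ell+1}\nu(D)=\sum_{z=0}^{\ell}\eta(z).\tag{4}$$

The proof assigns intervals to words as in the elder rule of persistence [6]; compare the computation of cover automata for all length bounds in [9]. Order $S$ by length, breaking ties arbitrarily. Let $\mathrm{low}(x)$ be the maximum of $\mathrm{sep}(x,y)$ over the words $y$ before $x$, with $\mathrm{low}(\epsilon)=0$. Put
$$I(x):=\{\mathrm{low}(x),\dots,\ell-|x|\}.$$
The word $x$ is the first member of a class at level $z$ exactly when $z\in I(x)$. So the right side of (4) equals $\sum_x|I(x)|$. It suffices to show that $\nu(D)$ is the number of $x$ with $|I(x)|\ge D$.

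Any two such words have slack at least $D-1$. Conversely, let all pairs in $A\subseteq S$ have slack at least $D-1$, and suppose that $x\in A$ has $|I(x)|<D$. Then $x\ne\epsilon$. Choose $y$ before $x$ with $\mathrm{sep}(x,y)=\mathrm{low}(x)$. This pair has slack less than $D-1$, so $y\notin A$. For every other $x'\in A$,
$$\mathrm{sep}(x,x')\le\ell-|x|-D+1<\mathrm{sep}(x,y).$$
Hence $\mathrm{sep}(y,x')=\mathrm{sep}(x,x')$ by Lemma 5(b). Since $|y|\le|x|$, we can replace $x$ by $y$ without losing the property of $A$. Each replacement moves to an earlier word, so eventually all members of $A$ satisfy $|I(x)|\ge D$. This proves (4).

**The increase of $\Phi$.** Passing to $E'$ refines every one of these equivalence relations. For the pair in (3), the refinement is strict at each level $z$ with $\mathrm{sep}'(y,y')\le z<\mathrm{sep}(y,y')$. There are at least $\mu'$ such levels. By (4), $\sum_D\nu(D)$ increases by at least $\mu'$. Only terms with $D\le\mu$ change and none decreases, so $\Phi$ increases by at least $\mu'/\mu$. ∎

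## I Proof of Theorem 3

Suppose that an equivalence query for $H$ fails. Before the query, $H$ has margin $\mu=0$. After the suffixes of the counterexample are added, its margin is positive, by Claim 1 of Appendix H with $u=\epsilon$. If every $ua$ still had a candidate, Lemma 8 with $H'=H$ would give $0<\mu'<0$. So the next iteration enlarges $S$, and at most $n-1$ equivalence queries fail.

Consider $k\ge2$ consecutive refinement steps. The first $k-1$ ask no equivalence query, so their margins $\mu_1,\dots,\mu_{k-1}$ lie between 1 and $\ell$. After each of them, every $ua$ still has a candidate. By Lemma 8 and the inequality $x\ge1+\ln x$, these steps increase $\Phi$ by at least
$$\sum_{t=1}^{k-2}\frac{\mu_{t+1}}{\mu_t}\ \ge\ k-2-\ln\ell.$$
Summing over the stages bounds the number of refinement steps by $n(2+\ln\ell)+n(1+\ln(\ell+1))$. With Lemma 7, the algorithm halts after $O(n\log(\ell+1))$ iterations.

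The output is a cover automaton with $|S|\le n$ states, so it is minimal. Each iteration adds $O(n^2\ell)$ words to $E$. The table thus has polynomial size, and the other computations are shortest-path searches in graphs of polynomial size. ∎

## J Proof of Lemma 9

For $k=0$, take one node and the route consisting of that node.

Given the system for $k$, take $2^k$ *early* copies of it and $2^k$ *late* copies. Add $2^k$ to the dates in the late copies, and number these copies $1,\dots,2^k$.

For each $i\le2^k$ there are exactly $V_k$ early nodes of date $i$. Match them with the $V_k$ routes of late copy $i$, and prefix each route with its matched node. List the routes of the early copies first, and then those of the late copies in the order $2^k,\dots,1$. Within each copy keep the old order.

There are now $2^{k+1}V_k=V_{k+1}$ nodes and equally many routes, and the dates occur equally often. Half of the routes have gained an arc, so the average number of arcs per route is $(k+1)/2$.

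We check $(*)$. If $P$ belongs to an early copy, the walk ends at a date at most $2^k$. It therefore stays in that copy, and the induction hypothesis applies.

Let $P$ belong to late copy $i$. Its first node has date $i$, and the only arc from this node to a late copy is the first arc of $P$. A walk that begins with this arc stays in late copy $i$, where the induction hypothesis applies. Any other walk with at least one arc begins with an arc of an early route. It can leave the early copies only at a node of date $i'>i$, and it then stays in late copy $i'$. All the routes it uses precede $P$. ∎

## K Proof of Theorem 4

Put
$$c=2e+3,\qquad\beta=n,\qquad k=\lfloor\tfrac12\log_2\ell\rfloor-1,\qquad\Delta=2^k.$$
Then $\Delta^2\le\ell/4$ and $V_k\le n^{1/8}$. Take $\ell_0$ large enough that $c\le\ell/2$, $2\ell+3\le n/2$ and $w:=\lfloor n/2cV_k\rfloor\ge1$.

Take $w$ disjoint copies of the system of Lemma 9, and concatenate their lists of routes. Property $(*)$ still holds. A route $P=(v_0,\dots,v_q)$ becomes a track with $c+q$ gates. Let $\tau(P)$ be the date of $v_q$.

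We define a DFA whose letters are $\#$ and the pairs $(P,b)$ with $b\in B$. Its states are $z_0,\dots,z_\ell$, $f_0,\dots,f_\ell$, the nodes, new states $y_{P,i}$ for $1\le i<c$, and a sink. The initial state is $z_0$, and the only final state is $f_0$. Write
$$y_{P,0}:=z_{\ell+1-c-\Delta(\tau(P)+1)},\qquad y_{P,c+s}:=v_s.$$
The index of $z$ is nonnegative because $\Delta(\Delta+1)\le\ell/2$. The transitions are
$$z_i\xrightarrow{\#}z_{i+1},\qquad f_i\xrightarrow{\#}f_{i-1},\qquad v\xrightarrow{\#}f_{\Delta\,\mathrm{date}(v)-1},\qquad y_{P,i-1}\xrightarrow{(P,b)}y_{P,i},$$
and all remaining transitions lead to the sink. The automaton is deterministic because the states along a track are distinct.

Let $W$ be the set of accepted words of length at most $\ell$. Let $\gamma(t)$ record the gates used by the run on $t$, together with their symbols. Keeping only the gate transitions with $b=\kappa(P,i)$ gives a cover automaton for $U_\kappa$. It has $2\ell+3+cwV_k\le n$ states and at most $n^2$ letters.

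An accepting run passes through the first $c$ gates of a track $P$. It then makes a walk with $i<\Delta$ arcs from the first node of $P$ to some node $v$, and ends with $\Delta\,\mathrm{date}(v)$ letters $\#$. Its length is
$$\ell+1+i-\Delta\,\bigl(\tau(P)+1-\mathrm{date}(v)\bigr).$$
This is at most $\ell$ if and only if $\mathrm{date}(v)\le\tau(P)$. Thus $(*)$ gives (G1), and the walks along initial parts of $P$ give (G2).

The number of gates satisfies $n^2\ge L\ge kwV_k/2\ge kn/8c$. Probes have length at most $\ell$, so Lemma 2 applies with $M=(2n)^{2e}$, and $\rho M/\beta^c\le4^e/n$. For large $\ell_0$ this is at most $1/10$, and $k\ge\frac14\log_2\ell$. The theorem follows with $\theta=1/(64c^2)$. ∎
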